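# B-Stationary Limits of the Lin–Fukushima Relaxation Scheme under an Eigenvalue Bound and Constant Positive Linear Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation scheme of Lin and Fukushima for mathematical programs with complementarity constraints and twice continuously differentiable data. These authors proved that an accumulation point of stationary points of the relaxed problems is B-stationary if it satisfies the MPEC linear independence constraint qualification and the smallest eigenvalues of the Lagrangian Hessians are bounded below. We replace linear independence by the MPEC constant positive linear dependence condition (MPEC-CPLD), which holds for all affine constraints and permits unbounded multipliers. We also allow the smallest eigenvalue to tend to $-\infty$ at any rate $o(1/r_k)$, where $r_k$ is the larger of the relaxation parameter $\varepsilon_k$ and the size of the biactive constraint values. Under the MPEC-CPLD, the rates $o(1/\varepsilon_k)$ and $O(1/\varepsilon_k)$ give M- and C-stationarity, respectively. Examples show that neither $o$ can be replaced by $O$. They also show that the B-stationarity theorem fails under the MPEC relaxed constant rank condition and under MPEC-pseudonormality, even when the smallest eigenvalues are bounded below.

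**Key Words.** complementarity constraints, relaxation scheme, constant positive linear dependence, (B-, M-, C-) stationarity, Hessian of the Lagrangian, unbounded multipliers.

**AMS subject classifications.** 90C30, 90C33.

## 1 Introduction

This paper is concerned with the mathematical program with complementarity (or equilibrium) constraints, MPEC for short,

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0.
\end{aligned}\tag{1.1}
$$

The functions $f:R^n\to R$, $g:R^n\to R^p$, $h:R^n\to R^q$ and $G,H:R^n\to R^m$ are assumed to be of class $C^2$. Since the Mangasarian–Fromovitz constraint qualification is violated at every feasible point, (1.1) is often replaced by a family of more regular programs, as in the smoothing method of Fukushima and Pang [4] and the regularization of Scholtes [18]. Lin and Fukushima [12] proposed the family

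$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& \psi_{\varepsilon,i}(z):=G_i(z)H_i(z)-\varepsilon^2\le 0,\\
& \phi_{\varepsilon,i}(z):=(G_i(z)+\varepsilon)(H_i(z)+\varepsilon)-\varepsilon^2\ge 0,\qquad i=1,\dots,m,
\end{aligned}\tag{1.2}
$$

with $\varepsilon>0$. Let $z^k$ be stationary for (1.2) with $\varepsilon=\varepsilon_k\to0$, let $z^k\to\bar z$, and let $\beta_k$ be the smallest eigenvalue of the Lagrangian Hessian at $z^k$. Under the MPEC linear independence constraint qualification (MPEC-LICQ), they showed that $\bar z$ is C-stationary, and that it is M-stationary if the Hessians are uniformly bounded below on the tangent spaces. Their principal result [12, Theorem 3.5] states that, under the MPEC-LICQ, $\bar z$ is B-stationary if $\{\beta_k\}$ is bounded below.

Later work has weakened the assumptions of the first-order theory. Hoheisel, Kanzow and Schwartz [7] obtained C-stationarity for (1.2) under the MPEC Mangasarian–Fromovitz condition (MPEC-MFCQ), and inexact solutions were treated in [11]. Sequential optimality conditions [1, 15] give C- or M-stationarity for several methods under still weaker conditions.

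Stronger conclusions without the MPEC-LICQ are known for other methods. The regularization of Kanzow and Schwartz [10] has M-stationary limits under a constant positive linear dependence condition, and strongly stationary limits under a further condition on the iterates. For an augmented Lagrangian method, Andreani, Secchin and Silva [3] proved strong stationarity under a relaxed form of that condition when the multipliers are bounded, but used the MPEC-LICQ in the unbounded case. Wang and Biegler [19] studied second-order conditions for B-stationary limits of a smoothing-based algorithm, including the case of the MPEC-MFCQ. Nurkanović and Leyffer [13] reach B-stationary points under the MPEC-MFCQ by solving linear programs with complementarity constraints. To our knowledge, the eigenvalue criterion of [12] has been established only under the MPEC-LICQ.

We prove this criterion under the MPEC constant positive linear dependence condition (MPEC-CPLD), with no boundedness assumption on the multipliers, and we weaken the eigenvalue bound as well. Put $\alpha_k=\max\{-\beta_k,0\}$, and let $r_k$ be the maximum of $\varepsilon_k$ and of $|G_i(z^k)|,|H_i(z^k)|$ over the indices with $G_i(\bar z)=H_i(\bar z)=0$. If the MPEC-CPLD holds at $\bar z$, then

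$$
\begin{aligned}
\alpha_k=O(1/\varepsilon_k)\quad&\Longrightarrow\quad \bar z\text{ is C-stationary},\\
\alpha_k=o(1/\varepsilon_k)\quad&\Longrightarrow\quad \bar z\text{ is M-stationary},\\
\alpha_k=o(1/r_k)\quad&\Longrightarrow\quad \bar z\text{ is B-stationary}.
\end{aligned}
$$

The last implication is our main result, and Theorem 3.3 gives it in quantitative form. In all three results, the lower bound is needed only on the linearized cone of the constraints $g$ and $h$, and the bilinear part of the curvature of $\phi_{\varepsilon,i}$ may be discarded. The latter freedom matters even under the MPEC-LICQ, because the hypothesis of [12, Theorem 3.5] forces all biactive multipliers at $\bar z$ to vanish.

Section 2 derives two consequences of the MPEC-CPLD, and Section 3 contains the convergence theorems. Section 4 shows that the last two rates are sharp, and that the main result fails under the usual constraint qualifications weaker than the MPEC-CPLD.

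## 2 Some Results on the MPEC-CPLD

Gradients are column vectors, $\nabla F$ denotes the Jacobian of a vector function $F$, and $\|\cdot\|$ is the Euclidean norm. Let $\mathcal F$ and $\mathcal F_\varepsilon$ be the feasible sets of (1.1) and (1.2).

Fix $\bar z\in\mathcal F$. Let $\mathcal I_g,\mathcal I_G,\mathcal I_H$ be the active index sets of $g,G,H$ at $\bar z$, and put $\mathcal I_0=\mathcal I_G\cap\mathcal I_H$. We collect the active constraints in one map,

$$
c=(c_j)_{j\in J}=(-g_{\mathcal I_g},\,-h,\,G_{\mathcal I_G},\,H_{\mathcal I_H}),\qquad A(z)=\nabla c(z),
$$

so that $c(\bar z)=0$. An index $j\in J$ that comes from $g$ is an *inequality index*. The two indices $j,j'$ that come from $G_i$ and $H_i$ with $i\in\mathcal I_0$ form a *pair*. All other indices are *equality indices*. Define the closed cones

$$
\begin{aligned}
\mathcal D=\{a\in R^J:\ &a\ge0,\ a_j=0\text{ for equality indices},\ a_ja_{j'}=0\text{ for pairs}\},\\
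\mathcal N=\{\eta\in R^J:\ &\eta_j\ge0\text{ for inequality indices},\\
&\eta_j\eta_{j'}=0\text{ or }\eta_j,\eta_{j'}>0\text{ for pairs}\}.
\end{aligned}
$$

The point $\bar z$ is *weakly stationary* if $\nabla f(\bar z)=A(\bar z)^T\eta$ for some $\eta$ that is nonnegative on the inequality indices. It is *C-stationary* if such an $\eta$ can be chosen with $\eta_j\eta_{j'}\ge0$ for all pairs, *M-stationary* if it can be chosen in $\mathcal N$, and *strongly stationary* if it can be chosen nonnegative on all pairs.

The point $\bar z$ is *B-stationary* if $\nabla f(\bar z)^Td\ge0$ for all $d$ in the tangent cone of $\mathcal F$ at $\bar z$. This tangent cone is contained in the linearized cone

$$
\mathcal L=\{d\in R^n:\ A(\bar z)d\in\mathcal D\}.
$$

An *abnormal multiplier* is a nonzero $\eta\in\mathcal N$ with $A(\bar z)^T\eta=0$.

**Definition 2.1** The *MPEC-CPLD* holds at $\bar z$ if, for every abnormal multiplier $\eta$, the vectors $\nabla c_j(z)$ with $\eta_j\neq0$ are linearly dependent for all $z$ near $\bar z$.

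This is the MPEC form of the condition of Qi and Wei [14]; see [5, 6]. Some papers, such as [7, 10], use the name for the stronger condition in which the signs on the pairs are unrestricted. Each of the following conditions clearly implies the MPEC-CPLD:

- the *MPEC-LICQ*: $A(\bar z)$ has full row rank;
- the *MPEC-MFCQ*: no nonzero solution of $A(\bar z)^T\eta=0$ is nonnegative on the inequality indices;
- the *MPEC-NNAMCQ*: there is no abnormal multiplier;
- the *MPEC-CRCQ*: every subfamily of $\{\nabla c_j(z)\}$ has constant rank near $\bar z$. This includes all problems with affine $g,h,G,H$.

Two difficulties arise without the MPEC-LICQ. The multipliers of (1.2) may be unbounded, and they multiply second derivatives of the constraints in the Hessian. Also, the constraints of (1.1), linearized at a point of $\mathcal F_\varepsilon$, may be inconsistent. The next two lemmas deal with these difficulties in turn.

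The first lemma combines two standard devices, the reduction of multipliers [14] and functional dependence under a rank condition [2, 8], with a result of Rockafellar. We say that $\zeta$ *conforms* to $\eta$ if $\zeta_j\eta_j>0$ whenever $\zeta_j\ne0$. A vector that conforms to an element of $\mathcal N$ lies in $\mathcal N$. A *circuit at $z$* is a nonzero solution of $A(z)^T\zeta=0$ with minimal support. By [16], every nonzero solution of $A(z)^T\zeta=0$ is a finite sum of circuits at $z$ that conform to it.

**Lemma 2.1** *Suppose that the MPEC-CPLD holds at $\bar z$. There are a bounded neighborhood $U$ of $\bar z$ and a constant $K>0$ such that the following statements hold for all $z\in U$.*

(i) *If $\zeta\in\mathcal N$ and $A(z)^T\zeta=0$, then, for all $e\in R^n$,*

$$
|\zeta^Tc(z)|\le K\sum_j|\zeta_j|\,c_j(z)^2,\qquad
\Big|\sum_j\zeta_j\,e^T\nabla^2c_j(z)e\Big|\le K\sum_j|\zeta_j|\,(\nabla c_j(z)^Te)^2.\tag{2.1}
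$$

(ii) *For every $\eta\in\mathcal N$ there is a vector $\eta^\circ$, with each $\eta_j^\circ$ between $0$ and $\eta_j$, such that*

$$
A(z)^T\eta^\circ=A(z)^T\eta,\qquad\|\eta^\circ\|\le K\|A(z)^T\eta\|.
$$

**Proof:** Up to positive factors, there are finitely many circuits at $\bar z$. Let $\bar\zeta\in\mathcal N$ be one of them, with support $V$. Choose $j_0\in V$ and put $V'=V\setminus\{j_0\}$. Near $\bar z$, the gradients $\nabla c_j(z)$, $j\in V'$, are linearly independent, and their span contains $\nabla c_{j_0}(z)$ by the MPEC-CPLD. Completing $c_{V'}$ to a local $C^2$ coordinate system, we see that

$$
c_{j_0}=\Theta(c_{V'})\quad\text{near }\bar z
$$

for a $C^2$ function $\Theta$ with $\Theta(0)=0$. If $V'$ is empty, this means $c_{j_0}\equiv0$.

Write $x=c_{V'}(z)$. The solutions of $A(z)^T\zeta=0$ supported in $V$ are the multiples of $(1,-\nabla\Theta(x))$. At $\bar z$ this vector is proportional to $\bar\zeta_V$, so its entries stay away from zero near $\bar z$. This gives the following fact.

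(a) For every $z$ near $\bar z$, there is a circuit at $z$ that conforms to $\bar\zeta$.

Moreover, every solution $\zeta$ supported in $V$ satisfies

$$
\begin{aligned}
\zeta^Tc(z)&=\zeta_{j_0}\big(\Theta(x)-\nabla\Theta(x)^Tx\big)=O(|\zeta_{j_0}|\,\|x\|^2),\\
\sum_j\zeta_j\nabla^2c_j(z)&=\zeta_{j_0}\nabla c_{V'}(z)^T\nabla^2\Theta(x)\nabla c_{V'}(z).
\end{aligned}
$$

Since $|\zeta_{j_0}|=O(|\zeta_j|)$ for every $j\in V$, these solutions satisfy (2.1) with a uniform constant.

We need one more fact.

(b) If $z^\nu\to\bar z$, $\eta^\nu\in\mathcal N$, $\|\eta^\nu\|=1$ and $A(z^\nu)^T\eta^\nu\to0$, then some circuit $\bar\zeta\in\mathcal N$ at $\bar z$ conforms to $\eta^\nu$ for infinitely many $\nu$.

Indeed, an accumulation point of $\{\eta^\nu\}$ is an abnormal multiplier, and any circuit at $\bar z$ that conforms to it will do.

For $z$ near $\bar z$, every circuit at $z$ that lies in $\mathcal N$ has the same support as some circuit $\bar\zeta\in\mathcal N$ at $\bar z$. Otherwise we could apply (b) to a sequence of normalized counterexamples, and (a) would contradict the minimality of their supports. Hence (2.1) holds for all circuits at $z$ in $\mathcal N$. A general $\zeta$ in (i) is a sum of circuits that conform to it, and the absolute values of their entries add up to $|\zeta_j|$. This proves (i).

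For (ii), let $\eta^\circ$ minimize $\sum_j|\eta_j'|$ over the compact set of all $\eta'$ with $A(z)^T\eta'=A(z)^T\eta$ and with each $\eta'_j$ between $0$ and $\eta_j$. Then $\eta^\circ\in\mathcal N$. No circuit at $z$ conforms to $\eta^\circ$, since a small multiple of it could be subtracted. If no $U$ and $K$ gave the stated bound, we could normalize a sequence of such minimizers and apply (b). Then (a) would give a conforming circuit, which is a contradiction. □

Call a set $R\subseteq J$ *admissible* if it contains no equality index and at most one index of each pair. The cone $\mathcal D_R$ is obtained from $\mathcal D$ as follows: $a_j$ is unrestricted for $j\in R$, $a_{j'}=0$ when $j'$ is paired with some $j\in R$, and the conditions on the other indices are unchanged.

A local minimizer of a $C^1$ function under affine equality, inequality and complementarity constraints is M-stationary [20]. We use this theorem in the following form.

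**(M)** *If $a(\cdot)$ is affine and $x^*$ minimizes a $C^1$ function $F(x)$ subject to $a(x)\in\mathcal D_R$, then $\nabla F(x^*)=(\nabla a)^T\eta$ for some $\eta\in\mathcal N$ with $\eta_R=0$ and $\eta_ja_j(x^*)=0$ for all $j$.*

The next lemma makes the linearized constraints consistent by perturbing each of them by at most a multiple of the square of *its own* value. This componentwise bound is what allows us to multiply the perturbations by unbounded multipliers.

**Lemma 2.2** *Suppose that the MPEC-CPLD holds at $\bar z$. There is $K_1>0$ such that, for all $z\in U$, all admissible $R$ and all $e^0\in R^n$, there are $e\in R^n$ and $w\in R^J$ with*

$$
c(z)+A(z)e-w\in\mathcal D_R,\qquad w_R=0,\qquad |w_j|\le K_1c_j(z)^2\quad(j\in J),
$$

$$
\|e-e^0\|\le K_1\max_{j\notin R}\big(|c_j(z)|+|\nabla c_j(z)^Te^0|\big).
$$

*A maximum over the empty set is taken to be zero.*

**Proof:** Write $c=c(z)$, $A=A(z)$ and $Z=\operatorname{diag}(c_j^2)$, and consider

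$$
\min_{e,x}\ \tfrac12\|x\|^2\qquad\text{s.t.}\quad c+Ae+Zx\in\mathcal D_R.
$$

This problem is feasible: take $e=0$ and $x_j=-1/c_j$ whenever $c_j\ne0$. It has a solution, because the projection of its feasible set onto the $x$-space is a finite union of polyhedra. By (M), at a solution there is $\eta\in\mathcal N$ with

$$
A^T\eta=0,\qquad x=Z\eta,\qquad\eta_R=0,\qquad 0=\eta^T(c+Ae+Zx)=\eta^Tc+\|x\|^2.
$$

Lemma 2.1(i) gives

$$
\|x\|^2\le K\sum_j|\eta_j|c_j^2=K\sum_j|x_j|,
$$

so $\|x\|\le K|J|^{1/2}$. Thus $w=-Zx$ has the required properties, and the system $c+Ae-w\in\mathcal D_R$ is solvable.

Now let $e$ be a solution of this system nearest to $e^0$. By (M), $e-e^0=A^T\eta$ for a new vector $\eta\in\mathcal N$ with $\eta_R=0$ and $\eta_j(c+Ae-w)_j=0$ for all $j$. The vector $\eta^\circ$ of Lemma 2.1(ii) has the same properties, and $\|\eta^\circ\|\le K\|e-e^0\|$. Therefore

$$
\|e-e^0\|^2=(\eta^\circ)^TA(e-e^0)=-(\eta^\circ)^T(c+Ae^0-w)\le K\|e-e^0\|\,\|(c+Ae^0-w)_{J\setminus R}\|.
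$$

Since $c$ is bounded on $U$, we have $|w_j|=O(|c_j|)$, and the last assertion follows. □

## 3 Convergence Analysis

The Lagrangian of problem (1.2) is

$$
L_\varepsilon(z,\lambda,\mu,\delta,\gamma)=f(z)+\lambda^Tg(z)+\mu^Th(z)-\sum_i\delta_i\phi_{\varepsilon,i}(z)+\sum_i\gamma_i\psi_{\varepsilon,i}(z).
$$

We work in the following setting, which covers any convergent sequence of stationary points with any choice of multipliers.

**Assumption A.** We have $0<\varepsilon_k\to0$, $z^k\in\mathcal F_{\varepsilon_k}$ and $z^k\to\bar z$. The multipliers $\lambda^k,\delta^k,\gamma^k$ are nonnegative and vanish on the constraints that are inactive at $z^k$. The function $L_k=L_{\varepsilon_k}(\cdot,\lambda^k,\mu^k,\delta^k,\gamma^k)$ satisfies $\nabla L_k(z^k)\to0$.

Let $W_i=\nabla G_i\nabla H_i^T+\nabla H_i\nabla G_i^T$. Choose any $\theta^k\in[0,1]^m$ and put

$$
B_k=\nabla^2L_k(z^k)+\sum_i(1-\theta_i^k)\,\delta_i^k\,W_i(z^k).\tag{3.1}
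$$

If all $\theta^k_i=1$, this is the Hessian of the Lagrangian. If $\theta^k=0$, the terms $-\delta_i^kW_i$ of that Hessian are removed. Let $\alpha_k\ge0$ be any number such that

$$
e^TB_ke\ge-\alpha_k\|e\|^2\qquad\forall e\in\mathcal C_k,\tag{3.2}
$$

where

$$
\mathcal C_k=\{e:\ \nabla h(z^k)e=0,\ \ \nabla g_l(z^k)^Te\le0\text{ whenever }g_l(z^k)=0\}.
$$

The negative part of the smallest eigenvalue of $B_k$ is one possible choice. Finally, put

$$
r_k=\max\{\varepsilon_k,\ |G_i(z^k)|,\ |H_i(z^k)|:\ i\in\mathcal I_0\}.
$$

In the estimates below we often omit the index $k$, and functions without an argument are evaluated at $z^k$. All estimates are meant for sufficiently large $k$. The letter $C$ and the symbol $O(\cdot)$ refer to constants independent of $k$.

We begin with some elementary facts. The numbers $G_i+\varepsilon$ and $H_i+\varepsilon$ have the same sign, and they cannot both be negative because $G_iH_i\le\varepsilon^2$. Hence

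$$
G_i>-\varepsilon,\qquad H_i>-\varepsilon,\qquad|\min\{G_i,H_i\}|\le\varepsilon.\tag{3.3}
$$

In particular, $\bar z\in\mathcal F$, $|G_i|\le r$ for $i\in\mathcal I_G$, and $|H_i|\le r$ for $i\in\mathcal I_H$. Furthermore,

$$
\begin{aligned}
\gamma_i>0\ &\Longrightarrow\ G_iH_i=\varepsilon^2,\quad G_i>0,\quad H_i>0,\\
\delta_i>0\ &\Longrightarrow\ G_iH_i\le0,\quad G_i(H_i+\varepsilon)=-\varepsilon H_i,\quad H_i(G_i+\varepsilon)=-\varepsilon G_i,
\end{aligned}\tag{3.4}
$$

so $\gamma_i\delta_i=0$. As in [12], define

$$
u_i=\delta_i(H_i+\varepsilon)-\gamma_iH_i,\qquad v_i=\delta_i(G_i+\varepsilon)-\gamma_iG_i.
$$

Then

$$
\xi^k:=\nabla f-\nabla L_k=-\nabla g^T\lambda-\nabla h^T\mu+\nabla G^Tu+\nabla H^Tv\ \longrightarrow\ \nabla f(\bar z).\tag{3.5}
$$

In place of the multipliers themselves, we shall bound the quantities

$$
s_i=2\gamma_i\varepsilon^2+\delta_i|G_iH_i|,\qquad s=\sum_is_i,\qquad\Gamma=\varepsilon^2\sum_i\gamma_i,\qquad\rho=1+\frac s\varepsilon.
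$$

By (3.4), $u_iG_i^2=v_iH_i^2=\varepsilon s_i$ if $\delta_i>0$, while $|u_i|G_i=|v_i|H_i=s_i/2$ if $\gamma_i>0$. In all cases,

$$
u_iG_i+v_iH_i=-s_i,\qquad |u_i|G_i^2\le\max\{\varepsilon,|G_i|\}s_i,\qquad|v_i|H_i^2\le\max\{\varepsilon,|H_i|\}s_i.\tag{3.6}
$$

Let $\eta\in R^J$ be obtained from $(\lambda_{\mathcal I_g},\mu,u_{\mathcal I_G},v_{\mathcal I_H})$ as follows. For each $i\in\mathcal I_0$ with $\gamma_i>0$, replace by zero whichever of $u_i,v_i$ has the smaller modulus, choosing one of them in case of a tie. Then $\eta\in\mathcal N$.

The coefficients in (3.5) that are missing from $\eta$ are of two kinds. Those just replaced have modulus at most $\gamma_i\varepsilon\le\rho$. The coefficients $u_i$, $i\notin\mathcal I_G$, and $v_i$, $i\notin\mathcal I_H$, are $O(s)$ by (3.6). Consequently,

$$
\|A^T\eta\|\le C\rho.\tag{3.7}
$$

We shall apply (3.2) to steps that almost satisfy the linearized constraints of (1.1). Under the MPEC-CPLD, call $e\in\mathcal C_k$ a *model step* at $z^k$ if, for every $i$,

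$$
G_i+\nabla G_i^Te=a_i+x_i,\qquad H_i+\nabla H_i^Te=b_i+y_i,\tag{3.8}
$$

where

- $a_i\ge0$, $b_i\ge0$ and $a_ib_i=0$;
- $|x_i|\le K_1G_i^2$, and $x_i=0$ for $i\notin\mathcal I_G$;
- $|y_i|\le K_1H_i^2$, and $y_i=0$ for $i\notin\mathcal I_H$.

For large $k$, these conditions imply

$$
|x_i|\le K_1r|G_i|\le\tfrac12|G_i|,\qquad|y_i|\le K_1r|H_i|\le\tfrac12|H_i|.\tag{3.9}
$$

A *scale* $(t_k,R_0)$ consists of numbers $t_k\ge\varepsilon_k$ with $t_k\to0$ and a set $R_0$ of paired indices such that $c_j(z^k)/t_k\to+\infty$ for $j\in R_0$, and $|c_j(z^k)|\le t_k$ for all other paired indices. By (3.3), $R_0$ is admissible.

We use two scales. The first is $(r_k,\emptyset)$. For the second, pass to a subsequence along which $c_j(z^k)/\varepsilon_k$, for each paired $j$, either is bounded or tends to $+\infty$. Along this subsequence there is a scale in which $t_k$ is a constant multiple of $\varepsilon_k$. We call it the *fine scale*.

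**Lemma 3.1** *Let Assumption A hold, together with the MPEC-CPLD at $\bar z$. Let $(t_k,R_0)$ be a scale, and let $A(\bar z)d\in\mathcal D_{R_0}$. There is $\tau_0\ge2K_1$, depending only on $d$, $\bar z$ and the constraint functions, with the following property. For each $\tau\ge\tau_0$ and all large $k$, there is a model step $e^k$ at $z^k$ such that*

$$
\|e^k-\tau t_kd\|\le2K_1t_k.
$$

**Proof:** Let $R$ consist of $R_0$, the indices with $\nabla c_j(\bar z)^Td>0$, and the inequality indices with $c_j(z^k)>0$. This set is admissible. For $j\notin R$ we have $\nabla c_j(\bar z)^Td=0$ and $|c_j(z^k)|\le t_k$, where (3.3) is used for the equality indices. Lemma 2.2 with $e^0=\tau t_kd$ gives $e$ and $w$ with

$$
\|e-\tau t_kd\|\le K_1t_k(1+o(1))\le2K_1t_k.
$$

We check the signs that $\mathcal D_R$ leaves free. If $j\in R_0$, then $c_j+\nabla c_j^Te>0$, because $e=O(t_k)$. If $\nabla c_j(\bar z)^Td>0$, then

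$$
c_j+\nabla c_j^Te\ge t_k\big(\tau\nabla c_j^Td-1-2K_1\|\nabla c_j\|\big).
$$

The right-hand side is positive for large $k$, provided that $\tau_0$ is chosen with $\tau_0\nabla c_j(\bar z)^Td>1+2K_1\|\nabla c_j(\bar z)\|$ for all such $j$. The remaining indices in $R$ belong to inequalities that are inactive at $z^k$, and $\mathcal C_k$ places no condition on them.

Since $w_j=0$ whenever $c_j(z^k)=0$, we obtain $e\in\mathcal C_k$. Finally, $e\to0$, so the linearizations of $G_i$, $i\notin\mathcal I_G$, and of $H_i$, $i\notin\mathcal I_H$, are positive. Thus (3.8) holds, with the errors $x_i$, $i\in\mathcal I_G$, and $y_i$, $i\in\mathcal I_H$, taken from $w$. □

The next lemma contains the main estimate.

**Lemma 3.2** *Let Assumption A and (3.2) hold, together with the MPEC-CPLD at $\bar z$. Let $e=e^k\to0$ be model steps, and put*

$$
\kappa=r+\|e\|,\qquad E=\rho\,(\varepsilon+\|e\|),\qquad P=\sum_i\gamma_i(a_iH_i+b_iG_i).
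$$

*Then, for all large $k$,*

$$
\xi^Te\ge\Gamma-\alpha\|e\|^2-C\kappa E,\tag{3.10}
$$

$$
s\le P+C\|e\|+C\kappa\,(E+\alpha\|e\|^2).\tag{3.11}
$$

**Proof:** Put

$$
S_i=\delta_i\big((H_i+\varepsilon)a_i+(G_i+\varepsilon)b_i\big),\qquad S=\sum_l\lambda_l|\nabla g_l^Te|+\sum_iS_i,\qquad T=S+P+E.
$$

All terms of $S$ and $P$ are nonnegative, $s+\rho\|e\|\le E$, and

$$
S+P=\sum_l\lambda_l|\nabla g_l^Te|+\sum_i(|u_i|a_i+|v_i|b_i).
$$

*Step 1: the first-order term.* By (3.6), $\sum_i(|u_ix_i|+|v_iy_i|)\le2K_1rs$. Inserting (3.8) into (3.5), and using $e\in\mathcal C_k$ and the identity in (3.6), we obtain

$$
\xi^Te=S-P+s+O(\kappa T).\tag{3.12}
$$

*Step 2: the second derivatives of the data.* We have $B_k=Q+\sum_i(\gamma_i-\theta_i\delta_i)W_i$, where

$$
Q=\nabla^2\big(f+\lambda^Tg+\mu^Th-u^TG-v^TH\big)(z^k)
$$

with $u,v$ held fixed. Take $\eta^\circ$ from Lemma 2.1(ii). By (3.7), $\|\eta^\circ\|\le C\rho$, and the coefficients missing from $\eta$ are also $O(\rho)$. The vector $\zeta=\eta-\eta^\circ$ lies in $\mathcal N$ and satisfies $A^T\zeta=0$ and $|\zeta_j|\le|\eta_j|$. Lemma 2.1(i) therefore yields

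$$
|e^TQe|\le C\rho\|e\|^2+K\sum_j|\eta_j|(\nabla c_j^Te)^2.
$$

Here $\rho\|e\|^2\le\kappa E$, the terms from $h$ vanish, and $\lambda_l(\nabla g_l^Te)^2\le C\kappa\lambda_l|\nabla g_l^Te|$. For $i\in\mathcal I_G$ we have $a_i\le C\kappa$, so (3.6), (3.8) and (3.9) give

$$
|u_i|(\nabla G_i^Te)^2\le C|u_i|(a_i^2+G_i^2)\le C\kappa\,(|u_i|a_i+s_i).
$$

The terms from $H_i$, $i\in\mathcal I_H$, are estimated in the same way. Hence

$$
e^TQe=O(\kappa T).\tag{3.13}
$$

*Step 3: the bilinear terms.* Since $a_ib_i=0$, (3.8) and (3.9) give

$$
\tfrac12e^TW_ie=-(a_iH_i+b_iG_i-G_iH_i)+O(\kappa)\big(a_i|H_i|+b_i|G_i|+|G_iH_i|\big).\tag{3.14}
$$

After multiplication by $\gamma_i$, the error term is $O(\kappa(P+s))$.

Suppose now that $\delta_i>0$. By symmetry we may assume $G_i\le0\le H_i$, so that $|G_i|=\varepsilon H_i/(H_i+\varepsilon)$. We claim that

$$
\delta_ia_iH_i\le\tfrac12S_i+CE,\qquad\delta_ib_i|G_i|\le S_i+CE.\tag{3.15}
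$$

If $H_i\le\varepsilon$, this follows from $H_i\le\frac12(H_i+\varepsilon)$ and $|G_i|\le\varepsilon/2\le G_i+\varepsilon$. If $H_i>\varepsilon$, then $|G_i|\ge\varepsilon/2$, and so

$$
\delta_i|G_i|\le\delta_iH_i\le2s_i/\varepsilon\le2\rho.
$$

By (3.8) and (3.9), $a_i\le C\|e\|$ and $b_i\le2H_i+C\|e\|$. Both left-hand sides in (3.15) are then at most $2s_i+C\rho\|e\|\le CE$, which proves the claim.

Thus the error term in (3.14) is also $O(\kappa T)$ after multiplication by $\delta_i$. Combining (3.2), (3.13) and (3.14), we obtain

$$
-\tfrac12\alpha\|e\|^2\le\Gamma-P+X+C\kappa T,\qquad X:=\sum_i\theta_i\delta_i\big(a_iH_i+b_iG_i+|G_iH_i|\big).\tag{3.16}
$$

*Step 4: absorbing the errors.* Since $0\le\theta_i\le1$, the $i$th term of $X$ is at most $S_i+\delta_i|G_iH_i|$. By (3.15) it is also at most $\frac12S_i+CE$, because $b_iG_i\le0$ in the case considered there. Hence

$$
X\le S+s-2\Gamma,\qquad X\le\tfrac12S+CE.\tag{3.17}
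$$

The second bound and (3.16) give

$$
P\le\tfrac12S+\tfrac12\alpha\|e\|^2+CE+C\kappa T.
$$

Since $\{\xi^k\}$ is bounded, (3.12) gives $S\le P+CE+C\kappa T$. These two inequalities imply $T\le C(E+\alpha\|e\|^2)+C\kappa T$. As $\kappa\to0$, we conclude that

$$
T\le C(E+\alpha\|e\|^2).\tag{3.18}
$$

Now (3.11) follows from (3.12), (3.18) and $S\ge0$. The first bound in (3.17), together with (3.12) and (3.16), gives

$$
\xi^Te\ge\Gamma-\tfrac12\alpha\|e\|^2-C\kappa T.
$$

By (3.18) and $\kappa\to0$, this implies (3.10). □

**Lemma 3.3** *Let Assumption A and (3.2) hold, together with the MPEC-CPLD at $\bar z$. If $\{\alpha_k\varepsilon_k\}$ is bounded, then there is a subsequence along which the fine scale is defined and $\{\rho_k\}$ is bounded.*

**Proof:** Pass to a subsequence along which the fine scale is defined. Lemma 3.1 with $d=0$ gives model steps with $\|e\|\le C\varepsilon$.

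Suppose that $\gamma_i>0$ and $a_i>0$. Then $b_i=0$, so

$$
\tfrac12H_i\le H_i-y_i=-\nabla H_i^Te\le C\varepsilon.
$$

Since $a_i\le2G_i+C\varepsilon$ and $G_iH_i=\varepsilon^2$, we get $a_iH_i\le C\varepsilon^2$. In the same way, $b_iG_i\le C\varepsilon^2$ whenever $\gamma_i>0$. Hence $P\le C\Gamma$.

We also have $E\le C\rho\varepsilon$ and $\alpha\|e\|^2\le C\varepsilon$. Thus (3.10) gives $\Gamma\le C\varepsilon+C\kappa\rho\varepsilon$, and (3.11) then gives $s\le C\varepsilon+C\kappa\rho\varepsilon$. Therefore $\rho\le C+C\kappa\rho$, and the assertion follows from $\kappa\to0$. □

We can now prove the convergence theorems, beginning with C-stationarity.

**Theorem 3.1** *Let Assumption A and (3.2) hold, together with the MPEC-CPLD at $\bar z$. If $\liminf_{k\to\infty}\alpha_k\varepsilon_k<\infty$, then $\bar z$ is a C-stationary point of problem (1.1).*

**Proof:** By Lemma 3.3, we may assume that $\{\rho_k\}$ is bounded, and hence that $s\to0$. In (3.5), replace $A^T\eta$ by $A^T\eta^\circ$, where $\eta^\circ$ is bounded by (3.7). Add to $\eta^\circ$ the paired entries that were set to zero in the definition of $\eta$, and call the result $\hat\eta^k$. These entries are bounded by $\rho$, and the other missing coefficients are $O(s)$. Thus $\{\hat\eta^k\}$ is bounded and $A(z^k)^T\hat\eta^k\to\nabla f(\bar z)$.

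The vector $\hat\eta^k$ is nonnegative on the inequality indices. Its two entries on a pair are both nonpositive if $\gamma_i^k>0$, and both nonnegative otherwise. Any accumulation point of $\{\hat\eta^k\}$ therefore shows that $\bar z$ is C-stationary. □

For the stronger conclusions we use model steps that are long compared with the scale.

**Lemma 3.4** *Under the assumptions of Lemma 3.1, suppose that $\|d\|=1$, that $\{\rho_k\}$ is bounded, and that (3.2) holds with $\alpha_kt_k\to\omega<\infty$. Then*

$$
\nabla f(\bar z)^Td\ge-\frac{2K_1\|\nabla f(\bar z)\|}{\tau}-4\omega\tau\qquad\forall\tau\ge\tau_0.\tag{3.19}
$$

**Proof:** Fix $\tau\ge\tau_0$. The model steps of Lemma 3.1 satisfy $\|e^k\|\le2\tau t_k$, so $\kappa E=o(t_k)$. By (3.10),

$$
\tau t_k(\xi^k)^Td+2K_1t_k\|\xi^k\|\ge(\xi^k)^Te^k\ge-4\alpha_k\tau^2t_k^2-o(t_k).
$$

Dividing by $\tau t_k$ and letting $k\to\infty$ gives (3.19). □

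**Theorem 3.2** *Let Assumption A and (3.2) hold, together with the MPEC-CPLD at $\bar z$. If $\liminf_{k\to\infty}\alpha_k\varepsilon_k=0$, then $\bar z$ is an M-stationary point of problem (1.1).*

**Proof:** Pass to a subsequence with $\alpha_k\varepsilon_k\to0$, and then to the subsequence of Lemma 3.3. Lemma 3.4 applies to the fine scale $(t_k,R_0)$ with $\omega=0$. Letting $\tau\to\infty$ in (3.19), we see that $d=0$ minimizes $\nabla f(\bar z)^Td$ subject to $A(\bar z)d\in\mathcal D_{R_0}$. By (M), $\nabla f(\bar z)=A(\bar z)^T\eta$ for some $\eta\in\mathcal N$. □

The following theorem is our main result.

**Theorem 3.3** *Let Assumption A and (3.2) hold, together with the MPEC-CPLD at $\bar z$. Suppose that $\omega=\liminf_{k\to\infty}\alpha_kr_k$ is finite. Then*

$$
\nabla f(\bar z)^Td\ge-K_2\Big(\omega+\sqrt{\omega\,\|\nabla f(\bar z)\|}\Big)\|d\|\qquad\forall d\in\mathcal L,\tag{3.20}
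$$

*where $K_2$ depends only on $\bar z$ and $g,h,G,H$. In particular, if $\omega=0$, then $\bar z$ is a B-stationary point of problem (1.1).*

**Proof:** Pass to a subsequence with $\alpha_kr_k\to\omega$. Since $\varepsilon_k\le r_k$, Lemma 3.3 allows us to assume that $\{\rho_k\}$ is bounded.

The cone $\mathcal L$ is a finite union of polyhedral cones. Choose finitely many unit generators for each of them. By Lemma 3.4 with the scale $(r_k,\emptyset)$, all these generators satisfy (3.19) with a common $\tau_0$. If $\omega=0$, let $\tau\to\infty$. If $\omega>0$, take $\tau=\tau_0+\sqrt{\|\nabla f(\bar z)\|/\omega}$. In both cases, every generator $d$ satisfies

$$
\nabla f(\bar z)^Td\ge-4\tau_0\,\omega-(2K_1+4)\sqrt{\omega\,\|\nabla f(\bar z)\|}.
$$

By Carathéodory's theorem, every $d\in\mathcal L$ is a nonnegative combination of linearly independent generators. There are finitely many such families, so the sum of the coefficients is at most a fixed multiple of $\|d\|$. This proves (3.20). The last assertion holds because $\mathcal L$ contains the tangent cone of $\mathcal F$ at $\bar z$. □

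Take all $\theta_i^k=1$, and note that $r_k=O(\varepsilon_k+\|z^k-\bar z\|)$. We then obtain the following strengthening of [12, Theorem 3.5].

**Corollary 3.1** *Let $z^k$ be stationary for (1.2) with $\varepsilon=\varepsilon_k\to0$, and let $\beta_k$ be the smallest eigenvalue of the Lagrangian Hessian at $z^k$ for some choice of multipliers. Let $\bar z$ be an accumulation point of $\{z^k\}$ at which the MPEC-CPLD holds. Suppose that $\{\beta_k\}$ is bounded below or, more generally, that*

$$
\max\{-\beta_k,0\}\,\big(\varepsilon_k+\|z^k-\bar z\|\big)\to0
$$

*along a subsequence converging to $\bar z$. Then $\bar z$ is a B-stationary point of problem (1.1).*

We close this section by examining our hypotheses under the classical constraint qualifications. Part (i) below shows that Theorem 3.1 contains the C-stationarity results for (1.2) in [7, 12]. Part (ii) gives converses of Theorems 3.2 and 3.3 under the MPEC-LICQ. Part (iii) explains why we introduced $\theta^k$.

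**Theorem 3.4** *Let Assumption A hold.*

(i) *If the MPEC-MFCQ holds at $\bar z$, then $\|B_k\|=O(1/\varepsilon_k)$.*

(ii) *Let the MPEC-LICQ hold at $\bar z$, and take $\theta^k=0$. If $\bar z$ is M-stationary, then (3.2) holds with $\alpha_k\varepsilon_k\to0$. If $\bar z$ is B-stationary, then replacing $\gamma_i^k$, $i\in\mathcal I_0$, by zero preserves Assumption A, and after this replacement (3.2) holds with bounded $\alpha_k$.*

(iii) *If the MPEC-LICQ holds at $\bar z$ and the smallest eigenvalues of $\nabla^2L_k(z^k)$ are bounded below, then the multiplier at $\bar z$ vanishes on all pairs.*

**Proof:** For $i\notin\mathcal I_H$ we have $|v_i|\le o(1)|u_i|$, and for $i\notin\mathcal I_G$ we have $|u_i|\le o(1)|v_i|$. Thus (3.5) can be written as

$$
\xi^k=(A(\bar z)+o(1))^T\tilde\eta^k,\qquad\tilde\eta^k=(\lambda_{\mathcal I_g},\mu,u_{\mathcal I_G},v_{\mathcal I_H}).
$$

Under the MPEC-MFCQ, $\{\tilde\eta^k\}$ is bounded, since otherwise a limit of the normalized vectors would violate that condition. Hence $Q$ is bounded, and so are $\gamma_i,\delta_i$ for $i\notin\mathcal I_0$. The identity $u_iv_i=(\gamma_i+\delta_i)^2\varepsilon^2$, also used in [12], now gives (i).

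Under the MPEC-LICQ, $\tilde\eta^k$ converges to the unique multiplier at $\bar z$. Denote its paired entries by $\bar u_i,\bar v_i$. For $\theta^k=0$ we have

$$
\|B_k\|\le C\Big(1+\sum_{i\in\mathcal I_0}\gamma_i^k\Big).
$$

Let $i\in\mathcal I_0$ be such that $\gamma_i^k>0$ infinitely often, so that $\bar u_i,\bar v_i\le0$. If $\bar z$ is M-stationary, then $\bar u_i\bar v_i=0$, and hence $\gamma_i^k\varepsilon_k\to0$. If $\bar z$ is B-stationary, then it is strongly stationary by the MPEC-LICQ [17]. In that case $\bar u_i=\bar v_i=0$, and hence $\gamma_i^k\nabla\psi_{\varepsilon_k,i}(z^k)\to0$. This proves (ii).

For (iii), fix $i\in\mathcal I_0$. By the MPEC-LICQ, for either sign there are bounded vectors $e^k$ with $\nabla G_i^Te^k=1$, $\nabla H_i^Te^k=\pm1$, and $\nabla c_j^Te^k=0$ for all other paired indices. They satisfy

$$
(e^k)^T\nabla^2L_k(z^k)e^k=\pm2(\gamma_i^k-\delta_i^k)+O(1).
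$$

Since $\gamma_i^k\delta_i^k=0$, both $\gamma_i^k$ and $\delta_i^k$ are bounded. Hence $u_i^k,v_i^k\to0$. □

## 4 Some Results on Sharpness

In the examples below, $\bar z=0$, the points $z^k$ are exactly stationary, and $\beta_k$ is the smallest eigenvalue of the Lagrangian Hessian. Multipliers that are not mentioned are zero.

We first consider the constraint qualification. The *MPEC relaxed constant rank condition* (MPEC-RCRCQ) requires constant rank near $\bar z$ only for those subfamilies of $\{\nabla c_j(z)\}$ that contain all equality indices. It implies the relaxed form of the MPEC-CPLD, known as the MPEC-RCPLD [5, 6].

*MPEC-pseudonormality* requires that, for each abnormal multiplier $\eta$, we have $\eta^Tc(z)\ge0$ for all $z$ near $\bar z$. This is the generalized pseudonormality of [9]. It implies the corresponding quasinormality condition, a local error bound, and the MPEC Abadie and Guignard conditions [9].

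The next two examples show that none of these conditions can replace the MPEC-CPLD in Corollary 3.1, even when $\{\beta_k\}$ is bounded below.

**Example 4.1** Let $\chi(t)=\exp(-1/t^2)\sin(\pi/t)$ with $\chi(0)=0$, and consider

$$
f=-2z_1-z_2,\qquad h=\chi(z_1),\qquad(G_1,H_1)=(z_1,z_2),\qquad(G_2,H_2)=(-z_1/2,\,1).
$$

At every point, $\nabla h$ and $\nabla G_2$ span the first coordinate axis, and the other gradients are constant. Hence the MPEC-RCRCQ holds. The feasible set is $\{0\}\times[0,\infty)$, so the origin is not B-stationary.

For $k\ge2$, let $\varepsilon_k=1/k$ and $z^k=(1/k,1/k)$. This point is stationary for (1.2), with the unique multipliers $\gamma_1^k=k$ and $\mu^k=1/\chi'(1/k)$. Since $\chi''(1/k)/\chi'(1/k)=4k^3-2k$, we have

$$
\nabla^2L_k(z^k)=\begin{pmatrix}4k^3-2k&k\\k&0\end{pmatrix},\qquad\beta_k\ge-\frac{k^2}{4k^3-2k}\to0.
$$

**Example 4.2** Consider

$$
f=z_1-z_3,\qquad(G_1,H_1)=(z_2,\ \chi(z_1)-z_2),\qquad(G_2,H_2)=(z_3,\ z_2-z_3),
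$$

where $\chi\ge0$ is a $C^2$ function with $\chi(0)=\chi'(0)=0$, to be constructed below. The feasible set contains the whole $z_1$-axis, so the origin is not B-stationary.

An abnormal multiplier $\eta$, with entries $u_i,v_i$ for $G_i,H_i$, satisfies $u_2=v_2$ and $v_1=u_1+v_2$. The sign conditions give $v_2\ge0$. If $v_1<0$, they also give $u_1=0$, which contradicts $v_1=u_1+v_2$. Hence $\eta^Tc(z)=v_1\chi(z_1)\ge0$, and MPEC-pseudonormality holds.

Here

$$
\phi_{\varepsilon,1}=(z_2+\varepsilon)\chi(z_1)-z_2^2,\qquad\phi_{\varepsilon,2}=(z_3+\varepsilon)z_2-z_3^2.
$$

For $\varepsilon=\varepsilon_k=2^{-k}$, define

$$
z_1^k=\varepsilon,\qquad z_3^k=\varepsilon^2,\qquad z_2^k=\frac{(z_3^k)^2}{z_3^k+\varepsilon}\sim\varepsilon^3,\qquad a_k=\frac{(z_2^k)^2}{z_2^k+\varepsilon}\sim\varepsilon^5,
$$

$$
\delta_2^k=\frac1{2z_3^k-z_2^k}\sim\frac1{2\varepsilon^2},\qquad\delta_1^k=\frac{\delta_2^k(z_3^k+\varepsilon)}{2z_2^k-a_k}\sim\frac1{4\varepsilon^4},\qquad b_k=\frac1{\delta_1^k(z_2^k+\varepsilon)}\sim4\varepsilon^3.
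$$

Let $\vartheta\ge0$ be smooth, supported in $[-1,1]$, and equal to $1+t$ near $t=0$. Put $w_k=a_k/b_k\sim\varepsilon_k^2/4$ and

$$
\chi(t)=\sum_{k\ge k_0}a_k\,\vartheta\big((t-\varepsilon_k)/w_k\big).
$$

For large $k_0$, the terms have disjoint supports. The $k$th term and its first two derivatives are $O(\varepsilon_k^5)$, $O(\varepsilon_k^3)$ and $O(\varepsilon_k)$, respectively, so $\chi$ has the required properties. Moreover,

$$
\chi(\varepsilon_k)=a_k,\qquad\chi'(\varepsilon_k)=b_k,\qquad\chi''(\varepsilon_k)=0.
$$

By construction, both $\phi_{\varepsilon_k,i}$ vanish at $z^k$, both $\psi_{\varepsilon_k,i}$ are negative there, and

$$
\nabla f=\delta_1^k\nabla\phi_{\varepsilon_k,1}(z^k)+\delta_2^k\nabla\phi_{\varepsilon_k,2}(z^k).
$$

So $z^k$ is stationary. For large $k$ we have $\delta_2^k\le2\delta_1^k$, and therefore

$$
\begin{aligned}
e^T\nabla^2L_k(z^k)e&=2\delta_1^k(e_2^2-b_ke_1e_2)+2\delta_2^k(e_3^2-e_2e_3)\\
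&\ge\delta_1^k(e_2^2-2b_ke_1e_2)\ \ge\ -\delta_1^kb_k^2\,e_1^2.
\end{aligned}
$$

Since $\delta_1^kb_k^2\sim4\varepsilon_k^2$, the sequence $\{\beta_k\}$ is bounded below.

We next consider the rates. The constraints in the following example are affine, so the MPEC-CPLD holds. We take $\alpha_k=\max\{-\beta_k,0\}$.

**Example 4.3** (a) Let $(G,H)=(z_1,z_2)$ and $f=-z_1-z_2$. The point $z^k=(\varepsilon_k,\varepsilon_k)$ is stationary with $\gamma^k=1/\varepsilon_k$, and $\alpha_k\varepsilon_k=1$. The origin is not M-stationary.

(b) Keep the constraints and let $f=-z_1-\frac12z_2^2$. The point $z^k=(\varepsilon_k^{4/3},\varepsilon_k^{2/3})$ is stationary with $\gamma^k=\varepsilon_k^{-2/3}$. Here $\alpha_kr_k\to1$ and $\alpha_k\varepsilon_k\to0$, and the origin is not B-stationary. Thus the condition $\alpha_k=o(1/r_k)$ can be replaced neither by $\alpha_k=O(1/r_k)$ nor by $\alpha_k=o(1/\varepsilon_k)$.

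(c) For $\nu\ge0$, let

$$
f=-(2+\nu)z_1-\nu z_2,\qquad(G_1,H_1)=(z_1,z_1),\qquad(G_2,H_2)=(z_1,z_2).
$$

The point $z^k=(\varepsilon_k,\varepsilon_k)$ is stationary with $\gamma^k=(1,\nu)/\varepsilon_k$, and

$$
\nabla^2L_k(z^k)=\frac1{\varepsilon_k}\begin{pmatrix}2&\nu\\\nu&0\end{pmatrix},\qquad\omega=\sqrt{1+\nu^2}-1\le\frac{\nu^2}2.
$$

The direction $d=(0,1)\in\mathcal L$ gives $\nabla f(0)^Td=-\nu\le-\sqrt{2\omega}$. Letting $\nu\to0$ shows that the exponent $1/2$ in (3.20) cannot be increased. For $\nu=0$, Corollary 3.1 applies and identifies a B-stationary point that is not strongly stationary and at which the MPEC-MFCQ fails.

Finally, the M-stationarity result [12, Theorem 3.4] assumes a lower bound only on the tangent space of all active constraints of (1.2). Theorem 3.2 uses the larger cone $\mathcal C_k$. The last example shows that the tangent space is not enough, even for affine constraints that satisfy the MPEC-MFCQ.

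**Example 4.4** Let

$$
f=z_3,\qquad g=(-z_1-2z_2-z_3,\ -2z_1-z_2-z_3),\qquad(G,H)=(z_1,z_2).
$$

The point $z^k=(\varepsilon_k,\varepsilon_k,-3\varepsilon_k)$ is stationary with $\lambda^k=(\frac12,\frac12)$ and $\gamma^k=3/(2\varepsilon_k)$. The three active gradients are linearly independent, so the tangent space is $\{0\}$. Every multiplier at the origin satisfies

$$
\lambda_1+\lambda_2=1,\qquad u=-\lambda_1-2\lambda_2<0,\qquad v=-2\lambda_1-\lambda_2<0.
$$

Hence the origin is not M-stationary.

## 5 Concluding Remarks

We have shown that the eigenvalue criterion of Lin and Fukushima for B-stationarity remains valid under the MPEC-CPLD, and that the smallest eigenvalue may diverge at any rate $o(1/r_k)$. Together with Section 4, this decides the validity of the criterion for $C^2$ data under each constraint qualification listed in Sections 2 and 4. The criterion holds under the MPEC versions of LICQ, MFCQ, NNAMCQ, CRCQ and CPLD. It fails under the MPEC versions of RCRCQ, RCPLD, pseudonormality and quasinormality, and under the error bound, Abadie and Guignard conditions.

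Without the MPEC-LICQ, we have proved only that our curvature conditions are sufficient, and we do not claim that they detect every B-stationary limit. Examples 4.1 and 4.2 use nonanalytic functions. We do not know whether, for analytic data, the criterion extends to the MPEC-RCPLD or to MPEC-quasinormality.
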